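# THE UTILITY PRICE OF FAIR RANKING UNDER UNKNOWN ATTENTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking policy is robust if it meets its group exposure targets under every monotone attention curve. Recent experiments find that robustness costs about 1% of utility or less, compared with fairness under one curve. We ask what can be guaranteed in the worst case, for nonnegative relevance scores. The *price* of a set of checked curves is the largest relative utility advantage that a policy passing the checks can have over the best robust policy. For exact checks and groups that partition the items, each large enough to fill the list, we give an exact formula for the price. We then construct *ramp curves*, which bound the price for arbitrary overlapping groups at every tolerance, and prove a lower bound for all sets of curves. For DCG utility on $k$ positions, the smallest price attainable with $q$ curves is $(1+o(1))\ln k/(2q^2)$ when $\ln k\ll q\le k^{o(1)}$. At $k=10$, the single DCG curve has price 29% already for two groups with equal targets, whereas five ramp curves guarantee 1% on every query. Finally, we let the unknown curve determine utility too. If the groups partition the items, one robust policy is optimal for all curves. With overlapping groups and an extra tolerance $\varepsilon\ge0$, the best simultaneous approximation factor is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda=\min\{k,1/\varepsilon\}\to\infty$. One group crossing a partition forces this factor.

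## 1 Introduction

Fairness for every reader is paid for in relevance. The linear program (LP) of Singh & Joachims (2018) maximizes utility while giving each group its target share of attention under one assumed curve. Anonymous (2026) shows that the resulting policy can be far from its targets under other curves. That paper determines how much disparity a set of checked curves can hide, its *blind spot*, and proposes a *robust LP* that is fair under all monotone curves. Its evidence that robustness is cheap is empirical: the additional utility loss is about 1% or less on three datasets.

How large can the loss be? Consider ten positions with the weights of discounted cumulative gain (DCG), and two groups with target one half each. Three items have score one, all in the first group, and the others have score zero. Showing these three first earns utility 2.131. This is below half of the total weight 4.544, so the list can be completed to be exactly fair under the DCG curve. An exactly robust policy must give the first group half of every position. It needs six positions to show the three items and earns at most 1.652, a loss of 22%.

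This example leaves the utility weights fixed. But a user who attends to different positions also benefits from different positions, so the objective of the robust LP is as uncertain as its constraints. We study both costs. Our main contributions are:

1. **An exact formula for the price.** For exact checks and a partition into groups of at least $k$ items, we compute the worst-case utility gap between any set of checked curves and the robust LP. When the checked curve is proportional to the utility weights, the largest ratio over all weights and targets is exactly $(1+\sqrt k)/2$ (Section 3.2).
2. **The smallest audit for a given price.** Any policy that passes our ramp curves can be repaired into a robust policy at a prescribed utility loss, for any groups, targets and tolerance. A lower bound shows that the number of curves is asymptotically optimal, including the constant, for DCG and power-law weights in the ranges of Theorem 5. There the price falls as $1/q^2$, while the blind spot falls only as $1/q$ (Section 3.3).
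3. **The optimal guarantee for unknown utility weights.** With overlapping groups, the robust LP with DCG weights can lose a factor $\Omega(k/\log k)$ under the true curve. We give an equally robust policy that loses only $(1+o(1))\ln k/\ln\ln k$, and prove that this is optimal. We also determine how extra tolerance improves the factor (Section 4).

## 2 Setting

**Policies and utility.** We use the model of Anonymous (2026). A query has $n$ items with scores $s\in\mathbb R^n_+$, groups $G_1,\dots,G_m$ that may overlap, and targets $p_g\in[0,1]$. There are $k$ positions, with $2\le k\le n$. A *policy* is a nonnegative $n\times k$ matrix $P$ with column sums one and row sums at most one. The *occupancy* of group $g$ is the vector $x_g$ with entries $x_{g,j}=\sum_{i\in G_g}P_{ij}$.

For nonzero weights $w_1\ge\dots\ge w_k\ge0$, the utility is $U_w(P)=\langle s,Pw\rangle$. The DCG weights are $w_j=1/\log_2(j+1)$. The *cumulative weight*
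$$W(t)=\sum_{j=1}^k w_j\min\{1,(t-j+1)_+\},\qquad t\ge0,$$
is concave, nondecreasing, and constant for $t\ge k$.

**Fair vectors.** For a nonnegative vector $z$, write $\|z\|$ for its total mass and $z(G)$ for its mass on $G$. We call $z\in\mathbb R^n_+$ *$\delta$-fair* if
$$\big|z(G_g)-p_g\|z\|\big|\le\delta\|z\|\qquad\text{for every }g.$$
The $\delta$-fair vectors form a convex cone. Inequalities between vectors are coordinatewise.

**Audits and robustness.** Let $\mathcal V_k$ be the set of nonincreasing probability vectors on the positions. An *audit* is a finite set $\mathcal S\subset\mathcal V_k$. A policy *passes* it at tolerance $\delta$ if $Pv$ is $\delta$-fair for all $v\in\mathcal S$, and is *$\delta$-robust* if this holds for all $v\in\mathcal V_k$.

Let $\mathbf 1_r$ be the indicator of the top $r$ positions. Every curve is a nonnegative combination of these vectors, so $P$ is $\delta$-robust exactly when every $P\mathbf 1_r$ is $\delta$-fair. In particular, $0$-robustness means $x_g=p_g\mathbf 1$ for all $g$. The robust LP maximizes $U_w$ over $\delta$-robust policies, and we denote its value by $\mathrm{OPT}_\delta(w)$.

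**Price.** Fix $w$ and a class of queries and tolerances. The *price* of $\mathcal S$ on this class is the least $\eta\ge0$ such that every policy $P$ passing at tolerance $\delta$ admits a $\delta$-robust policy $P'$ with
$$U_w(P)\le(1+\eta)\,U_w(P').$$
It is infinite if there is no such $\eta$. Thus the price is also the most that a platform can gain by exploiting the blind spot. Let $q^\star(w,\eta)$ be the smallest size of an audit with price at most $\eta$ on all queries and tolerances.

## 3 Measuring the Price of Robustness

We first describe a way to build robust policies. We then compute the price of a given audit, and finally bound the size of the smallest audit with a given price. The proofs are in the appendix.

### 3.1 From nested fair vectors to robust policies

Fairness at a few nested stages can be extended to every depth.

**Lemma 1 (Interpolation).** *Let $0=z^0\le z^1\le\dots\le z^L\le\mathbf 1$ be $\delta$-fair, with $\|z^L\|\ge k$. Let $Z$ be the piecewise linear path with $Z(\|z^l\|)=z^l$. Then there is a $\delta$-robust policy $P$ with $P\mathbf 1_r=Z(r)$ for all $r\in[k]$.*

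### 3.2 Prices of finite curve sets

For an occupancy $x\in[0,1]^k$, the most weight that $h$ items of the group can collect is
$$F_h(x)=\max\{\langle w,y\rangle:\ 0\le y\le x,\ \|y\|\le h\}.$$

**Theorem 2 (Price for a partition).** *Fix targets $p_g\in(0,1)$ that sum to one. Consider $\delta=0$ and the queries whose groups partition the items and have at least $k$ items each. The price $\eta$ of $\mathcal S$ on this class satisfies*
$$1+\eta=\max_{g\in[m],\,h\in[k]}\ \max\left\{\frac{F_h(x)}{p_gW(h/p_g)}\ :\ x\in[0,1]^k,\ \langle v,x\rangle=p_g\ \ \forall v\in\mathcal S\right\}.\tag{1}$$

The price can therefore be computed with $mk$ linear programs. For the usual single-curve LP, it has a closed form.

**Corollary 3 (One checked curve).** *If $\mathcal S=\{w/W(k)\}$, the right side of (1) equals*
$$\max_{g,h}\frac{\min\{W(h),\,p_gW(k)\}}{p_gW(h/p_g)}.$$
*Its maximum over all weights and targets is $(1+\sqrt k)/2$.*

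For DCG, $k=10$ and two equal targets, the maximum is at $h=3$. The example in the introduction is thus the worst case. Table 1 shows that audits chosen for their small blind spot can also have a sizable price.

Table 1: **Prices for DCG utility at $k=10$**, in the setting of Theorem 2 with two equal targets. The prefix and endpoint audits are those of Anonymous (2026). The bound in the last row holds for all queries and tolerances.

| Checked curves | $q$ | Price |
|---|---|---|
| DCG curve | 1 | $0.290$ |
| prefixes of depths $1,2,3,5,8$ | 5 | $\ge0.148$ |
| endpoint curves | 5 | $\ge0.073$ |
| ramp curves (Section 3.3) | 5 | $\le\mathbf{0.010}$ |

### 3.3 The smallest audit for a given price

For $0\le a<b\le k$, let $\ell_{a,b}$ be the affine function that agrees with $W$ at $a$ and $b$. We call $[a,b]$ *flat* if $W\le(1+\eta)\ell_{a,b}$ throughout it. We call it *bent* if $a$ and $b$ are even integers and this inequality fails at the midpoint. Let $N_{\rm flat}(w,\eta)$ be the fewest flat intervals into which $[0,k]$ can be cut. Let $N_{\rm bent}(w,\eta)$ be the largest number of bent intervals with disjoint interiors.

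Our construction slices the utility weights into horizontal layers. Cut $[0,k]$ into $N=N_{\rm flat}(w,\eta)$ flat intervals, and let $\tau_i$ be $1+\eta$ times the slope of the $i$-th chord. Adjacent chords of equal slope could be merged, so $\tau_1>\dots>\tau_N\ge0$. Define
$$\psi^i_j=\min\left\{1,\frac{(w_j-\tau_{i+1})_+}{\tau_i-\tau_{i+1}}\right\}\quad(i<N),\qquad\psi^N=\mathbf 1.\tag{2}$$
The *ramp curves* are the nonzero vectors $\psi^i$, normalized to sum to one. They lie in $\mathcal V_k$.

**Theorem 4 (Number of curves needed).** *For all weights $w$ and all $\eta\ge0$,*
$$N_{\rm bent}(w,\eta)\le q^\star(w,\eta)\le N_{\rm flat}(w,\eta).$$
*The ramp curves have price at most $\eta$ on all queries and tolerances. The lower bound already holds for two disjoint groups with equal targets at $\delta=0$.*

The upper bound comes from an explicit repair. Given a passing policy $P$, we apply Lemma 1 to a subsequence of the vectors $P\psi^i$. The repair does not look at the groups, the targets or the tolerance, and it preserves each item's probability of being displayed.

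For DCG and power-law weights, the two bounds agree asymptotically.

**Theorem 5 (Sharp audit sizes).** *For every $w$ and $0<\eta\le1$,*
$$q^\star(w,\eta)\le1+2\lceil\eta^{-1/2}\rceil\lceil\log_2k\rceil.$$
*Now let $k\to\infty$ and $\eta\to0$ with $\ln(1/\eta)=o(\ln k)$.*

*(i) For DCG weights, if also $\eta\ln k\to0$, then*
$$q^\star(w,\eta)=(1+o(1))\sqrt{\frac{\ln k}{2\eta}}.$$

*(ii) For $w_j=j^{-\theta}$ with fixed $\theta\in(0,1)$,*
$$q^\star(w,\eta)=(1+o(1))\sqrt{\frac{\theta(1-\theta)}{8\eta}}\;\ln k.$$

In these ranges, overlapping groups, unequal targets and positive tolerances require asymptotically no more curves than two equal groups under exact checks.

Inverting (i), the smallest DCG price with $q$ curves is $(1+o(1))\ln k/(2q^2)$ whenever $q/\ln k\to\infty$ and $\ln q=o(\ln k)$. In the same range, the smallest blind spot for two equal groups under exact checks is $(1+o(1))\ln k/(4q)$ (Anonymous, 2026, Corollary D.7). Doubling the audit therefore halves the hidden disparity but quarters the gain from hiding it. Checking both the ramp curves and the endpoint curves gives both guarantees.

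## 4 Robust Ranking with Unknown Utility Weights

We now measure utility under the true attention curve. A policy is *$C$-universal at tolerance $\delta$* if
$$U_v(P)\ge\mathrm{OPT}_\delta(v)/C\qquad\text{for every }v\in\mathcal V_k.$$
The benchmark knows the curve but must itself be robust, so this cost is separate from that of Section 3.

### 4.1 Partitions and overlapping groups

For a partition and $\delta=0$, sorting within groups is $1$-universal whenever the targets are feasible (Anonymous, 2026, Theorem H.1). A $1$-universal policy also exists at positive tolerances.

**Proposition 6 (Partitions lose nothing).** *If the groups partition the items and the robust LP is feasible at tolerance $\delta$, then some $\delta$-robust policy is $1$-universal at tolerance $\delta$.*

With overlapping groups, optimizing for an assumed curve can fail badly.

**Proposition 7 (Assumed weights).** *For every $k\ge4$, there is a query on which the robust LP with DCG weights and $\delta=0$ is feasible, but none of its optimal solutions is $C$-universal at tolerance zero for any $C<k/(8\log_2(k+1))$.*

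### 4.2 The best universal factor

We also allow the policy an extra tolerance $\varepsilon\ge0$. Let $C^\star(k,\varepsilon)$ be the infimum of the factors $C$ such that, for every query and every feasible tolerance $\delta$, some $(\delta+\varepsilon)$-robust policy is $C$-universal at tolerance $\delta$.

**Theorem 8 (Optimal universal factor).** *Let $\Lambda=\min\{k,1/\varepsilon\}$, with $\Lambda=k$ if $\varepsilon=0$. As $\Lambda\to\infty$,*
$$C^\star(k,\varepsilon)=(1+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}.$$
*The upper bound is attained by combining solutions of $O(\log k)$ robust LPs. The lower bound holds at $\delta=0$ for a partition together with one additional group.*

The policy averages solutions that are optimal at geometrically spaced depths, and shows the shallow parts first. When a solution gets weight $1/R$, its top $r$ positions take up only $r/R$ positions. Consecutive depths can therefore differ by a factor of nearly $R$, so $R$ solutions cover about $R^R$ positions. In the lower bound, every valuable item must be balanced by the same scarce item, and all depths compete for it.

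## 5 Related Work

Exposure fairness under a fixed curve was developed by Biega et al. (2018) and Singh & Joachims (2018). The closest work is Anonymous (2026), which supplies the model, the robust LP, the sorting policy and the question of audit size. Its audit bounds concern disparity, and its comparison of the single-curve and robust utilities is experimental. Our price is in the spirit of the price of fairness of Bertsimas et al. (2011), but it compares two fairness requirements.

Quadratic convergence of polygonal approximations is classical (McClure & Vitale, 1975; Rote, 1992). Magnanti & Stratila (2012) study relative approximation of concave functions. Their Theorem 1 contains the extremal calculation behind the constant in Corollary 3, and they show that the square root needs order $\eta^{-1/2}\log k$ pieces on $[1,k]$. Our contribution is to show that such approximations control audits, in both directions. The layers in (2) are familiar from majorization theory. Finding a combination of disjoint bumps in the kernel of the checks is a standard argument for widths (Pinkus, 1985).

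Goel & Meyerson (2006) obtain logarithmic guarantees for many objectives at once. Geometric scaling is standard in incremental maximization, where constant factors are known for broad classes of objectives (Bernstein et al., 2017; Bienkowski et al., 2026). There, any partial solution can be extended by any element. Fairness constraints remove this freedom, and Theorem 8 rules out a constant factor. Proposition 6 uses an exchange argument of the kind found in sensitivity analysis over polymatroids (Harks et al., 2018).

## 6 Limitations and Conclusion

The small observed cost of robustness does not hold in the worst case relative to one curve. It does hold relative to a few well-chosen curves, and we determined their asymptotic number for DCG and power-law utility. When the utility weights are unknown as well, a partition loses nothing, while one crossing group forces the largest possible loss to leading order.

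These are worst-case results for position-based attention and audits chosen before the scores are known. We proved that the two bounds in Theorem 4 match only in the ranges of Theorem 5, and they need not match for other weights. The lower bound in Theorem 8 uses small targets and a combination of group memberships that only one item has. It does not settle the case in which every combination that occurs has at least $k$ candidates.

## Appendix Roadmap

Appendix A proves Lemma 1, Theorem 2 and Corollary 3. Appendix B proves Theorems 4 and 5 and verifies Table 1. Appendix C proves the results of Section 4.

## A Proofs for Sections 3.1 and 3.2: The Price Formula

*Proof of Lemma 1.* Nested vectors of equal mass coincide, so $Z$ is well defined. It is nondecreasing, and $\|Z(t)\|=t$. Let column $j$ of $P$ be $Z(j)-Z(j-1)$. Each column is nonnegative with mass one, and the row sums are $Z(k)\le\mathbf 1$. Each $Z(r)$ is a convex combination of $\delta$-fair vectors, and hence is $\delta$-fair. □

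*Proof of Theorem 2.* Any nonnegative occupancies with $\sum_gx_g=\mathbf 1$ can be realized as follows. Go through the positions from the top, and supply each group's mass from its items in decreasing score order, using up one item before starting the next. No group runs out, since each has at least $k$ items. The best $h$ items of group $g$ receive the first $h$ units of $x_g$, so they collect weight $F_h(x_g)$. Under no policy with occupancy $x_g$ can they collect more. Let $P^\star$ be this policy for $x_g=p_g\mathbf 1$. It is $0$-robust, and $F_h(p_g\mathbf 1)=p_gW(h/p_g)$.

*Upper bound.* The score vector is a nonnegative combination of the indicators of the sets "best $h$ items of group $g$". A passing policy gives such a set weight at most $F_h(x_g)$, while $P^\star$ gives it $p_gW(h/p_g)$. Both quantities are constant for $h\ge k$. Their ratio is therefore at most the right side of (1), and summing gives the same bound for the utilities.

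*Lower bound.* Let $g,h,x$ attain the maximum in (1). Give score one to $h$ items of group $g$ and zero to all other items. Set $x_g=x$, and $x_{g'}=p_{g'}(\mathbf 1-x)/(1-p_g)$ for $g'\ne g$. These occupancies sum to $\mathbf 1$ and pass every check, and the policy above earns $F_h(x)$. A $0$-robust policy earns at most $F_h(p_g\mathbf 1)$. □

*Proof of Corollary 3.* Write $p=p_g$ and $A=\min\{W(h),pW(k)\}$. The check reads $\langle w,x\rangle=pW(k)$, so $F_h(x)\le A$. Equality holds for $x_j=\min\{1,(t-j+1)_+\}$, where $W(t)=pW(k)$.

If $h\ge pk$, the ratio is at most one. Otherwise $h<h/p<k$, and concavity gives
$$pW(h/p)\ge p\,\frac{(k-h/p)W(h)+(h/p-h)W(k)}{k-h}\ge A\,\frac{pk+h/p-2h}{k-h}.$$
Since $pk+h/p\ge2\sqrt{kh}$, the last expression is at least $2A\sqrt h/(\sqrt k+\sqrt h)\ge2A/(\sqrt k+1)$. Equality holds for $h=1$, $p=k^{-1/2}$ and $w=(1,c,\dots,c)$ with $c=1/(1+\sqrt k)$. □

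## B The Smallest Audit

### B.1 Upper bound: ramp curves

*Proof of the upper bound in Theorem 4.* Put $\alpha_i=\tau_i-\tau_{i+1}$ for $i<N$, $\alpha_N=\tau_N$, and $\mu_i=\|\psi^i\|$.

*Step 1: two inequalities for the layers.* Let $\ell_1,\dots,\ell_N$ be the chords of the flat intervals. The polygon that they form is concave, so it equals $\min_l\ell_l$. With $\tilde\ell_l=(1+\eta)\ell_l$, flatness and concavity give
$$W\le\min_l\tilde\ell_l\le(1+\eta)W\qquad\text{on }[0,k].\tag{3}$$
In particular $\tau_1\ge w_1$, because $\tilde\ell_1(t)=\tau_1t$. The layers (2) then telescope to $\sum_{i<l}\alpha_i\psi^i=(w-\tau_l)_+$ for each $l\le N$. Taking $l=N$ gives
$$w\le\sum_{i=1}^N\alpha_i\psi^i.\tag{4}$$
Next, fix $l$ and let $r$ be the number of weights above $\tau_l$. By (3),
$$\sum_{i<l}\alpha_i\mu_i=W(r)-\tau_lr\le\tilde\ell_l(0).$$
Since $\sum_{i\ge l}\alpha_i=\tau_l$, we get $\sum_i\alpha_i\min\{\mu_i,t\}\le\tilde\ell_l(0)+\tau_lt=\tilde\ell_l(t)$. Minimizing over $l$ yields
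$$\sum_i\alpha_i\min\{\mu_i,t\}\le(1+\eta)W(t)\qquad(0\le t\le k).\tag{5}$$

*Step 2: the repair.* Let $P$ pass the ramp curves at tolerance $\delta$, and put $z^i=P\psi^i$. These vectors are $\delta$-fair and have masses $\mu_i$. If $\psi^i_j>0$ for some $i<N$, then $\psi^{i+1}_j=1$. Hence $z^1\le\dots\le z^N=P\mathbf 1\le\mathbf 1$.

Let $H$ be the least concave function on $[0,k]$ lying above $(0,0)$ and the points $(\mu_i,\langle s,z^i\rangle)$. Apply Lemma 1 to those $z^i$ that give vertices of $H$, including $z^N$. The result is a $\delta$-robust policy $P'$ with $\langle s,P'\mathbf 1_r\rangle=H(r)$ for all $r$.

*Step 3: the utility.* The last point is the highest, so $H$ is nondecreasing. It is also concave and piecewise linear, with $H(0)=0$. Thus $H(t)=\sum_lc_l\min\{t,\mu_l\}$ for some $c_l\ge0$, and
$$U_w(P')=\sum_jw_j\big(H(j)-H(j-1)\big)=\sum_lc_lW(\mu_l).$$
By (4) and (5),
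$$U_w(P)\le\sum_i\alpha_iH(\mu_i)=\sum_lc_l\sum_i\alpha_i\min\{\mu_i,\mu_l\}\le(1+\eta)U_w(P').\qquad\square$$

### B.2 Lower bound for every audit

*Proof of the lower bound in Theorem 4.* Let $[a_i,b_i]$, $i\in[K]$, be bent intervals with disjoint interiors. Suppose that $|\mathcal S|<K$ and that $\mathcal S$ has price at most $\eta$ for two equal groups at $\delta=0$.

Let $y^i\in\mathbb R^k$ be $+1$ on the first half of the positions $a_i+1,\dots,b_i$, $-1$ on the second half, and zero elsewhere. Some nonzero combination $y=\sum_ic_iy^i$ is orthogonal to every checked curve. Scale it so that $\max_i|c_i|=c_l=1$ for some $l$. Both occupancies $x^\pm=(\mathbf 1\pm y)/2$ then lie in $[0,1]^k$ and pass the audit.

Write $\Gamma(r)=\sum_{j\le r}w_jy_j$, and let $r\in\{a_l,b_l\}$. Then $\sum_{j\le r}x_j^\pm=r/2$, which is an integer. For $r>0$, this gives $F_{r/2}(x^\pm)\ge(W(r)\pm\Gamma(r))/2$. The corresponding denominator in (1) is $W(r)/2$, so Theorem 2 implies $|\Gamma(r)|\le\eta W(r)$. This bound also holds at $r=0$. Therefore
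$$2W\!\left(\tfrac{a_l+b_l}2\right)-W(a_l)-W(b_l)=\Gamma(b_l)-\Gamma(a_l)\le\eta\big(W(a_l)+W(b_l)\big).$$
This contradicts the assumption that $[a_l,b_l]$ is bent. □

### B.3 Counting the intervals

*Proof of Theorem 5. Step 1: dyadic intervals.* Let $d=2^i<k$. Suppose that the slopes of $W$ on $I=[d,\min\{2d,k\}]$ lie in a range of length $\nu W(d)/d$, and put $R=\lceil\sqrt{\nu/\eta}\rceil$. Divide this range into $R$ equal bins. Cut $I$ into $R$ equal parts, and cut it also wherever the slope changes bins.

The slope is monotone, so there are at most $2R$ pieces. On each piece, $W$ exceeds its chord by at most the length of the piece times the variation of the slope. This is at most $\nu W(d)/R^2\le\eta W(d)$. The chord is at least $W(d)$, so the piece is flat.

Concavity always permits $\nu=1$. Since $[0,1]$ is flat, the first claim follows. For DCG, the slopes on $I$ lie between $1/(u+1)$ and $1/u$, where $u=\log_2(d+2)\ge i$ and $1/u\le W(d)/d$. So we may take $\nu=1/(i+1)$.

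*Step 2: the top of the list.* Let $T=2\lceil1/\eta\rceil$, so that $T\to\infty$ and $\ln T=o(\ln k)$. By Step 1, $[0,T]$ can be cut into $O(\sqrt{\ln T/\eta})$ flat intervals in case (i), and into $O(\ln T/\sqrt\eta)$ in case (ii). Both counts are of lower order than the claimed values.

*Step 3: the length of a flat interval.* For DCG, $w_j-w_{j+1}\sim\ln2/(j\ln^2j)$ and $W(j)\sim j\ln2/\ln j$. For a power law, $w_j-w_{j+1}\sim\theta j^{-\theta-1}$ and $W(j)\sim j^{1-\theta}/(1-\theta)$. In both cases, as $j\to\infty$,
$$w_j-w_{j+1}\sim\frac{\kappa(j)W(j)}{j^2},$$
where $\kappa(t)=1/\ln t$ in case (i) and $\kappa(t)=\theta(1-\theta)$ in case (ii).

Put $\lambda(t)=t\sqrt{8\eta/\kappa(t)}$. The hypotheses give $\lambda(t)\to\infty$ and $\lambda(t)/t\to0$, uniformly on $[T,k]$. Consider an interval $[a,b]\subseteq[T,k]$ with integer endpoints and length $O(\lambda(a))$. On it, each of $t$, $\kappa$, $\lambda$ and $W$ varies by a factor $1+o(1)$.

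The function $W-\ell_{a,b}$ vanishes at $a$ and $b$, and has second difference $-(w_j-w_{j+1})$ at $j$. Compare it with $(t-a)(b-t)/2$, whose second difference is $-1$. At all integers $t\in[a,b]$, we obtain uniformly
$$\frac{W(t)-\ell_{a,b}(t)}{\ell_{a,b}(t)}=(1+o(1))\,\eta\,\frac{4(t-a)(b-t)}{\lambda(a)^2}.\tag{6}$$

*Step 4: the count.* Fix $c>0$. Starting at $a=T$, take consecutive intervals of even length $2\lceil c\lambda(a)/2\rceil$, and truncate the last at $k$. If $c<1$, then (6) shows that eventually all of them are flat. Here it suffices to test integers, since $W$ is linear between them. If $c>1$, then eventually all but the last are bent. Their number is
$$\Big(\frac1c+o(1)\Big)\int_T^k\frac{dt}{\lambda(t)}.$$
The integral equals $(\sqrt{\ln k}-\sqrt{\ln T})/\sqrt{2\eta}$ in case (i), and $\sqrt{\theta(1-\theta)/(8\eta)}\,\ln(k/T)$ in case (ii). Apply Theorem 4 and let $c\to1$ from both sides. □

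### B.4 The entries of Table 1

The first row is Corollary 3, which gives $2W(3)/W(6)\approx1.290$.

For the next two rows, take $h=10$ and $x=(\mathbf 1+y)/2$ in (1). If $y\in[-1,1]^{10}$ is orthogonal to the checked curves, the price is at least $\langle w,y\rangle/W(10)$. For the prefixes, take $y=(0,0,0,1,-1,1,0,-1,1,1)$. The endpoint curves are $\frac12(\mathbf 1_c/c+\mathbf 1_d/d)$ for $(c,d)=(1,1),(2,2),(3,4),(5,7),(8,10)$. For them, take $y=(0,0,0,0,0,1,-1,-\frac89,1,1)$.

For the last row, cut $[0,10]$ at $1$, $2$, $3.4$ and $5.7$. The first two intervals are linear pieces of $W$. On the other three, the largest ratios of $W$ to the chord occur at $t=3,4,7$, and are below $1.0094$, $1.0099$ and $1.0093$. Thus $N_{\rm flat}(w,0.01)\le5$.

## C Proofs for Section 4: Unknown Utility Weights

Write $V(r)=\mathrm{OPT}_\delta(\mathbf 1_r)$, which is nondecreasing in $r$. If $v=\sum_r\gamma_r\mathbf 1_r$ with $\gamma_r\ge0$, then $\mathrm{OPT}_\delta(v)\le\sum_r\gamma_rV(r)$. Hence $P$ is $C$-universal exactly when $\langle s,P\mathbf 1_r\rangle\ge V(r)/C$ for every $r$.

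### C.1 Partitions

*Proof of Proposition 6.* Maximize $\langle s,z\rangle$ over the $\delta$-fair vectors $z\in[0,1]^n$ of mass $r$. This problem is feasible, and its value is at least $V(r)$. By Lemma 1, it suffices to find nested maximizers for $r=1,\dots,k$.

Fill each group in a fixed order of decreasing score. The problem is then to maximize a separable concave function of the group totals $X_g$, subject to
$$\sum_gX_g=r,\qquad\max\{0,r(p_g-\delta)\}\le X_g\le\min\{|G_g|,r(p_g+\delta)\}.$$
We work downward from $r=k$. Given an optimum $X'$ at depth $r+1$, the point $\bar X=\frac r{r+1}X'$ is feasible at depth $r$. Let $X$ be an optimum at depth $r$ that is closest to $\bar X$ in $\ell_1$.

Suppose $X_g>X'_g$ for some $g$. Then $X_g>\bar X_g$, so $X_h<\bar X_h\le X'_h$ for some $h$. Move a small mass from $g$ to $h$ in $X$, and the same mass from $h$ to $g$ in $X'$. The first move is feasible because both coordinates approach $\bar X$. The second is feasible because $X'_g<X_g$ and $X'_h>\frac{r+1}rX_h$.

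By concavity, the sum of the two objective values does not decrease, so both new points are optimal. The new $X$ is closer to $\bar X$, a contradiction. Hence $X\le X'$. □

### C.2 Upper bound: combining depths

*Proof of the upper bound in Theorem 8.* Let $M\ge2$ and $R\ge2M$ be integers with $M^{R-1}\ge2\Lambda$. We show that $C^\star(k,\varepsilon)\le R$.

*Step 1: the chain.* Put $L=\max\{R,\lceil\log_Mk\rceil\}$ and $r_i=\min\{k,M^i\}$ for $i\in[L]$. Let $P^i$ be a $\delta$-robust policy attaining $V(r_i)$. Define
$$y^l=\frac1R\sum_{i\le l}P^i\mathbf 1_{r_i}\quad(l\le L),\qquad y^{L+1}=\frac1R\Big(\sum_{i\le L-R}P^i\mathbf 1_{r_i}+\sum_{L-R<i\le L}P^i\mathbf 1_k\Big),$$
and set $z^l=\min\{y^l,\mathbf 1\}$. Both sequences are nondecreasing, and each $y^l$ is $\delta$-fair.

Each summand, with its factor $1/R$, is at most $\mathbf 1/R$. So $z^l$ is at least the sum of the last $\min\{l,R\}$ summands of $y^l$. In particular, $\|z^{L+1}\|\ge k$, and $z^l\ge P^l\mathbf 1_{r_l}/R$ for $l\le L$.

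*Step 2: fairness.* If $L=R$ or $l\le R$, then $z^l=y^l$. If $L>R$, then $k>M^{L-1}\ge M^R>\Lambda$, so $\Lambda=1/\varepsilon$. In that case, for $R<l\le L$,
$$\|y^l-z^l\|\le\frac1R\sum_{i\le l-R}M^i\le\frac{2M^{l-R}}R,\qquad\|y^l\|\ge\frac{r_l}R\ge\frac{M^{l-1}}R.$$
The two bounds for $l=L$ also apply to $y^{L+1}$. The truncation therefore removes at most a fraction $2M^{1-R}\le\varepsilon$ of the mass, which changes each group's share by at most $\varepsilon$. Thus every $z^l$ is $(\delta+\varepsilon)$-fair, and Lemma 1 gives a $(\delta+\varepsilon)$-robust policy $P$.

*Step 3: utility.* Given $r\in[k]$, let $l\ge1$ be the least index with $r\le M^l$. Then $l\le L$, $r\le r_l$, and
$$\|z^l\|\le2M^l/R\le M^{l-1}\le r.$$
Hence $P\mathbf 1_r\ge z^l$, and $\langle s,P\mathbf 1_r\rangle\ge V(r_l)/R\ge V(r)/R$.

Finally, put $A=\ln\Lambda$, $M=\lfloor A/(\ln A)^2\rfloor$ and $R=1+\lceil\log_M(2\Lambda)\rceil$. Then $R=(1+o(1))A/\ln A$, and the conditions on $M$ and $R$ hold for large $\Lambda$. □

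### C.3 Lower bounds: one scarce item

**The query.** Choose integers $r_1,\dots,r_R\in[k]$ with $p_0:=\sum_i1/r_i\le\frac12$, and scores $\sigma_i>0$. For each $i\in[R]$, there is a *star* item $a_i$ of score $\sigma_i$ and a set $E_i$ of $k$ fillers. There are also $k$ neutral items and one *key* item $e$. All items other than the stars have score zero. The groups are:

- $G_i=\{a_i\}\cup E_i$, with target $1/r_i$, for $i\in[R]$;
- $G_{R+1}$, consisting of the key and the neutral items, with target $1-p_0$;
- $G_0=\{e\}\cup E_1\cup\dots\cup E_R$, with target $p_0$.

The groups $G_1,\dots,G_{R+1}$ form a partition. For every $z\in[0,1]^n$,
$$\sum_{i=1}^Rz_{a_i}=\sum_{i=1}^Rz(G_i)-z(G_0)+z_e.$$
If $z$ is $\varepsilon$-fair, the targets cancel, and
$$\sum_{i=1}^Rz_{a_i}\le1+(R+1)\varepsilon\|z\|.\tag{7}$$

On the other hand, a $0$-robust policy $Q^i$ shows star $i$ in full within the top $r_i$ positions. At each of them, it shows $a_i$ and $e$ with probability $1/r_i$ each. It shows a uniform item of $E_l$ with probability $1/r_l$ for each $l\ne i$, and a uniform neutral item with the remaining probability $1-p_0-1/r_i\ge0$. At later positions, it shows a uniform item of $E_l$ with probability $1/r_l$ for every $l$, and a uniform neutral item otherwise. Every position meets every target, and every row sum is at most one. Hence $V(r_i)\ge\sigma_i$ at $\delta=0$.

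*Proof of the lower bound in Theorem 8.* Put
$$A=\ln\Lambda,\qquad M=\lceil A\rceil,\qquad R=\lfloor\log_M\Lambda\rfloor-2,\qquad D=\sqrt{\ln A}.$$
Use the query above with $r_i=M^i$ and $\sigma_i=D^i$. For large $\Lambda$, it is well defined, and we have $R<M$, $1<D<M$ and $\varepsilon\le M^{-R-2}$.

Let $P$ be $\varepsilon$-robust and $C$-universal at tolerance zero. Let $f_l$ be the mass of star $l$ in its top $M^R$ positions. By (7), $\sum_lf_l\le1+1/M$.

Now consider the top $M^i$ positions. A star $l\le i$ has mass at most $f_l$ there. By the constraint on $G_l$, a star $l>i$ has mass at most $M^i(M^{-l}+\varepsilon)\le2M^{i-l}$. Since $V(M^i)\ge D^i$,
$$\frac1C\le\sum_{l\le i}D^{l-i}f_l+2\sum_{l>i}(D/M)^{l-i}.$$
Averaging over $i\in[R]$ and summing the geometric series gives
$$\frac1C\le\frac{1+1/M}R\cdot\frac D{D-1}+\frac{2D}{M-D}=(1+o(1))\frac{\ln A}A.\qquad\square$$

*Proof of Proposition 7.* Use the same query with $R=2$, $r_1=4$, $r_2=k$, $\sigma_1=1$ and $\sigma_2=2/w_k$. Let $f_1$ and $f_2$ be the total masses of the two stars under a $0$-robust policy. By (7), $f_1\le1-f_2$. Star 2 has mass at most $1/k$ at each position, so the DCG utility is at most
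$$(1-f_2)+\sigma_2\Big(\frac{W(k)}k-w_k(1-f_2)\Big)=\frac{\sigma_2W(k)}k-(1-f_2).$$
The policy $Q^2$ earns $\sigma_2W(k)/k$. Every optimal solution therefore has $f_2=1$ and $f_1=0$. At the first position it earns $\sigma_2/k=2\log_2(k+1)/k$, whereas $Q^1$ earns $1/4$ there. □
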